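# On the Min-Max Communication Complexity of Weakly Convex Non-I.I.D. Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak convexity and similarity of the clients are used to explain why local steps save communication in non-convex federated learning. We determine how much these assumptions can save. Let $\delta$ measure Hessian similarity, and let $\zeta$ and $\bar\zeta$ measure uniform and mean-square gradient similarity.

For accuracies below the heterogeneity level, we find the best squared gradient norm attainable in $R$ rounds by any randomized algorithm with any number of local steps. It depends on *which* function is $\rho$-weakly convex:

1. If *every client* is, the rate is $\min\{\sqrt{\rho\delta}\,\Delta/R,\ (\rho\Delta\bar\zeta/R)^{2/3}\}$.
2. If only the *average* is, the rate is $\min\{\sqrt{\rho\delta}\,\Delta/R,\ (\rho\Delta\zeta^2/R)^{1/2}\}$, for many clients and up to one logarithm. Here $\zeta$ cannot be replaced by $\bar\zeta$.
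3. If only *some function in the convex hull* of the clients is, as assumed in the analysis of LocalSGD, the rate is $\delta\Delta/R$. Weak convexity then saves nothing.

## 1 Introduction

We study the problem class of Anonymous [2022]:

| | |
|---|---|
| **Model:** | minimize $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, where each $\nabla f_i$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$ |
| **Oracle:** | client $i$ draws independent unbiased estimates of $\nabla f_i$ with variance at most $\sigma^2$ |
| **$\varepsilon$-solution:** | $\mathbb E\Vert\nabla f(\hat x)\Vert^2\le\varepsilon$ |

An *algorithm* runs for $R$ rounds. In a round, each client makes $\tau$ adaptive queries to its own oracle, and then all queries and answers are broadcast. Queries and the output $\hat x$ are arbitrary measurable functions of the available information and a shared random seed. LocalSGD, minibatch SGD (MbSGD) and SCAFFOLD are examples.

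The *communication complexity* $R^*$ of a class is the least $R$ for which some finite $\tau$, independent of $d$, lets an algorithm return an $\varepsilon$-solution on every instance. This is the regime $\tau=\infty$ in which Anonymous [2022, Remark 1] compare LocalSGD with MbSGD.

Norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp,\mathcal O$ hide universal constants, and $c$ and $C$ denote small and large universal constants.

### 1.1 Assumptions

The first two assumptions hold throughout.

**Assumption 1** (gradient similarity). *Let $\bar\zeta\le\zeta$. For all $x$,*
$$\max_i\|\nabla f_i(x)-\nabla f(x)\|\le\zeta,\qquad \frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\bar\zeta^2 .$$

**Assumption 2** (Hessian similarity). *Each $f_i$ is $C^2$, and $\|\nabla^2f_i-\nabla^2f\|\le\delta$ everywhere, where $\delta\le2L$.*

A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex. We distinguish three versions of this assumption, each implying the next.

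**Assumption 3** (weak convexity).

- **(a)** *Every $f_i$ is $\rho$-weakly convex.*
- **(b)** *The average $f$ is $\rho$-weakly convex.*
- **(c)** *The function $\frac1n\sum_iw_if_i$ is $\rho$-weakly convex for some weights $w_i\ge0$ with mean $1$ and $\frac1n\sum_i|w_i-1|\le\beta$, where $0<\beta\le2$.*

Version (c) with $\beta=2$ is the convex-hull assumption of Anonymous [2022]. Some of their results also require a function in the hull with $\mathcal M$-Lipschitz Hessian.

### 1.2 Related Work

**Upper bounds** (as $\tau\to\infty$)

- MbSGD has rate $L\Delta/R$. Under the hull assumption, Anonymous [2022] extend the convex analysis of Woodworth et al. [2020] and obtain for LocalSGD the rate
$$\frac{\rho\Delta}{R}+\Big(\frac{L\Delta\zeta}{R}\Big)^{2/3}.\tag{1}$$
At the cost of extra terms in $\delta$ and $\mathcal M$, they replace $L\zeta$ by $\delta\bar\zeta$. See also Luo et al. [2025], and Patel et al. [2026] for convex clients.
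- Corrected local steps attain $\delta\Delta/R$ without weak convexity [Patel et al., 2022, Tovmasyan et al., 2026].
- For a convex average, Kovalev et al. [2022] accelerate under Hessian similarity.

**Lower bounds**

- Arjevani and Shamir [2015] treat convex clients by giving alternate links of a chain to different machines. We reuse this device.
- Patel et al. [2022] prove the bound $\min\{\zeta^2,\delta\Delta\}/R$ for zero-respecting algorithms on general non-convex functions. It does not address weak convexity.
- On one machine, zero-chains and their random embeddings were developed by Woodworth and Srebro [2016] and Carmon et al. [2020]. Zhou [2026] and Li and Pan [2026] build non-convex chains from convex blocks. Our hard function also has this architecture.

**Open problems**

1. What is the best rate that any algorithm can obtain from Assumptions 1–3?
2. When is uniform gradient similarity necessary?
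3. Is a weakly convex function in the hull as useful as weak convexity of $f$?

### 1.3 Contributions

1. We determine $R^*$ up to constants under (a) and (c). Under (b), we determine it up to constants when $\zeta\asymp\bar\zeta$, and otherwise up to a logarithm for large $n$. To our knowledge, these are the first such characterizations for weakly convex problems.
2. We show that mean-square similarity suffices under (a), and can be polynomially weaker than uniform similarity under (b).
3. We show that the hull assumptions do not reduce $R^*$, even when $\rho=\mathcal M=0$.

The algorithms combine classical components, which we credit where they are used. The main technical work is in the lower bounds.

## 2 Theory

### 2.1 Complexity analysis

Write $N(z)=\min\{\sqrt{\delta/\rho},\ z^2/\varepsilon\}$.

**Theorem 1** (weakly convex functions). *Let $n\ge4$, $\sigma\ge0$, $0<\rho\le\delta$, and*
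$$\bar\zeta^2\ge C\varepsilon,\qquad \rho\Delta/\varepsilon\ge C\log^5(2+\delta/\rho).\tag{2}$$

*1. Under Assumption 3(a),*
$$R^*\asymp\frac{\rho\Delta}{\varepsilon}\min\Big\{\sqrt{\frac\delta\rho},\ \frac{\bar\zeta}{\sqrt\varepsilon}\Big\}.\tag{3}$$

*2. Under Assumption 3(b),*
$$\frac{\rho\Delta}{\varepsilon}N(\bar\zeta)\ \lesssim\ R^*\ \lesssim\ \frac{\rho\Delta}{\varepsilon}N(\zeta).\tag{4}$$
*If $n\ge CN(\zeta)^2$, then also*
$$R^*\gtrsim\frac{\rho\Delta}{\varepsilon}\cdot\frac{N(\zeta)}{\log(2N(\zeta))}.\tag{5}$$

*3. Under Assumption 3(c), if $\beta^2\bar\zeta^2\ge C\varepsilon\log(\delta\Delta/\varepsilon)$, then*
$$R^*\asymp\frac{\sqrt{\delta(\rho+\beta\delta)}\,\Delta}{\varepsilon}.\tag{6}$$
*For $\beta=2$ this is $\delta\Delta/\varepsilon$ up to constants, and the lower bound holds even if one client is a convex quadratic.*

**Remark 1** (communication complexity). Solving for $\varepsilon$ gives the rates in the abstract. With weakly convex clients, the product $L\zeta$ in (1) becomes $\rho\bar\zeta$, without Hessian similarity or higher-order smoothness.

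The bound (1) is at least $\min\{L\Delta/R,\zeta^2\}$, which is achieved by the better of MbSGD and a single client working alone. The rates in (3) and (4) can beat both of these baselines by an arbitrarily large factor.

**Remark 2** (uniform gradient similarity). Take $\bar\zeta^2=C\varepsilon$. Under (a), about $\rho\Delta/\varepsilon$ rounds suffice for every $\zeta$. Under (b), the same holds if $\zeta=\bar\zeta$. For large $\zeta$ and $n$, however, (5) requires $\sqrt{\rho\delta}\,\Delta/\varepsilon$ rounds, up to a logarithm.

**Remark 3** (the convex hull). Assumptions 2 and 3(c) imply that $f$ is $(\rho+\beta\delta)$-weakly convex. By (6), no algorithm can extract more from 3(c) than this implication.

### 2.2 Proof sketch

We derive the theorem from three lemmas, all proved in Appendix A. Let $p_\gamma(x)$ be the minimizer of $f(w)+\|w-x\|^2/(2\gamma)$, and let $f_\gamma(x)$ be the minimum value. The first two lemmas use exact gradients and exact local proximal steps. Appendix A.3 removes this idealization.

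**Lemma 2** (descent lemma). *Let $f$ be $\rho$-weakly convex and $N\ge1$. Suppose that for all $x$, $0<\gamma\le1/(2\rho)$ and $0<q\le1/2$, the clients can compute in $\mathcal O(N/q^4)$ rounds a point $x^+$ with*
$$\mathbb E\|x^+-p_\gamma(x)\|^2\le q^2\big(\|x-p_\gamma(x)\|^2+\gamma^2\varepsilon\big).\tag{7}$$
*Then they can find an $\mathcal O(\varepsilon)$-solution in $\mathcal O\big(N(\rho\Delta/\varepsilon+\log^5(2+\delta/\rho))\big)$ rounds.*

**Lemma 3** (distance lemma). *Under 3(b), the hypothesis of Lemma 2 holds with $N=1+N(\zeta)$. Under 3(a), it also holds with $N=1+\bar\zeta/\sqrt\varepsilon$.*

**Lemma 4** (hardness lemma). *Let $S,N\ge1$ be integers, $n\ge4$ and $0<\beta\le1$. Fix a row below and any $\tau$. For all large $d$, every algorithm using at most the listed number of rounds has $\mathbb E\|\nabla f(\hat x)\|^2\ge1/200$ on some $C^\infty$ instance. This instance has exact oracles, initial gap $\mathcal O(S)$, and the listed parameters up to universal factors.*

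| Row | Weak convexity | $\zeta$ | $\bar\zeta$ | $L,\delta$ | Rounds |
|---|---|---|---|---|---|
| 1 | (a), $\rho=1$ | $N$ | as $\zeta$ | $N^2$ | $\lfloor SN/2\rfloor$ |
| 2 | (b), $\rho=1$ | $\sqrt N$ | as $\zeta$ | $N^2$ | $\lfloor SN/2\rfloor$ |
| 3 | (c), $\rho=0$ | $\sqrt N+\sqrt{\log 2S}/\beta$ | as $\zeta$ | $N^2+1/\beta$ | $\lfloor SN/2\rfloor$ |
| 4 | $f_n$ convex quadratic | $\sqrt{\log2S}$ | as $\zeta$ | $1$ | $\lfloor S/2\rfloor$ |
| 5 (if $n\ge CN^2$) | (b), $\rho=1$ | $\sqrt N$ | $1$ | $N^2$ | $\lfloor cSN/\log2N\rfloor$ |

All rows use one function with $S$ non-convex stages, each containing $N$ convex links of slope $\mathcal O(\sqrt N)$. Weakly convex clients divide all the links among themselves, which costs dissimilarity $N$. Other clients need only disagree on the last active link, which costs $\sqrt N$.

In row 5, each client sees the next direction with a tiny private error. The error doubles at each link until the client stalls, in a region where all other clients nearly agree with $f$.

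*Proof of Theorem 1.* Lemmas 2 and 3, with $c\varepsilon$ in place of $\varepsilon$, give the upper bounds in (3) and (4). Under (c), the function
$$f-\frac1n\sum_iw_if_i=\frac1n\sum_i(1-w_i)(f_i-f)$$
has Hessian norm at most $\beta\delta$. Applying the same lemmas with $\rho+\beta\delta\le3\delta$ gives the upper bound in (6).

For the lower bounds, replace each $f_i(x)$ in Lemma 4 by
$$\frac{400\varepsilon}{\rho_*}f_i\Big(\frac{\rho_*x}{20\sqrt\varepsilon}\Big),$$
and take $S=\lfloor c\rho_*\Delta/\varepsilon\rfloor$. Gradients scale by $20\sqrt\varepsilon$ and Hessians by $\rho_*$. The gap is at most $\Delta$, and the error is at least $2\varepsilon$.

In rows 1, 2 and 5, take $\rho_*=c\rho$ and $N=\lfloor\min\{\sqrt{\delta/\rho},cz\}\rfloor$, where $z$ is $\bar\zeta/\sqrt\varepsilon$, $\bar\zeta^2/\varepsilon$ and $\zeta^2/\varepsilon$, respectively. By (2), $N\ge1$ and $S$ is large. All assumptions hold, which proves (3)–(5).

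For (6), first suppose $\rho\ge\beta\delta$. Then $\sqrt{\delta/\rho}\le\beta^{-1/2}\le\bar\zeta^2/\varepsilon$, so (4) suffices. Otherwise use row 3 with $\beta'=\min\{\beta,1\}$, $\rho_*=c\beta'\delta$ and $N=\lfloor\beta'^{-1/2}\rfloor$. This gives $R^*\gtrsim\sqrt\beta\,\delta\Delta/\varepsilon$. Row 4 with $\rho_*=c\delta$ gives the last claim. □

## 3 Conclusion

| Result | Weakly convex function | Rate as $\tau\to\infty$ |
|---|---|---|
| MbSGD | none | $L\Delta/R$ |
| LocalSGD [Anonymous, 2022] | one in the hull | $\rho\Delta/R+(L\Delta\zeta/R)^{2/3}$ |
| **Min-max** | one in the hull | $\delta\Delta/R$ |
| **Min-max**, up to a logarithm | the average | $\min\{\sqrt{\rho\delta}\,\Delta/R,\ (\rho\Delta\zeta^2/R)^{1/2}\}$ |
| **Min-max** | every client | $\min\{\sqrt{\rho\delta}\,\Delta/R,\ (\rho\Delta\bar\zeta/R)^{2/3}\}$ |

Table 1: Rates in the parameter ranges of Theorem 1.

## A Techniques

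### A.1 Basic techniques

**Moreau envelopes** (cf. Davis and Drusvyatskiy [2019]). Let $f$ be $\rho$-weakly convex, possibly non-smooth, and let $\gamma\rho\le1/2$. Then
$$\nabla f_\gamma(x)=(x-p_\gamma(x))/\gamma\in\partial f(p_\gamma(x)).$$
By conjugate duality, $p_\gamma$ is the gradient of a convex function and has Lipschitz constant $1/(1-\gamma\rho)\le2$. Hence $\nabla f_\gamma$ is $1/\gamma$-Lipschitz. For smooth $f$ we have $x=p_\gamma(x+\gamma\nabla f(x))$, so
$$\|\nabla f_\gamma(x)\|\le\|\nabla f(x)\|/(1-\gamma\rho).\tag{8}$$

**Huber functions.** Inequalities and minima of vectors are coordinatewise. Define
$$H_{s,r}(w)=\max\{\langle g,w\rangle-\tfrac12\|g\|^2:\ 0\le g\le s,\ \|g\|\le r\}.$$
This function is convex, and $0\le H_{s,r}(w)\le\|w_+\|^2/2$. Its gradient is the projection onto the constraint set, so it is $1$-Lipschitz. The optimality conditions give
$$\nabla H_{s,r}(w)=\min\{s,tw_+\}\quad\text{for some }t\in(0,1],\tag{9}$$
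where $t<1$ only if this vector has norm $r$.

**Gates.** Write $P_V$ for orthogonal projection onto $V$. Fix an orthonormal basis and $\alpha>0$. Let $\eta>0$ be sufficiently small in terms of the other parameters. For a subspace $V$ spanned by basis vectors, put
$$d_V(x)^2=\sum_{\text{basis }e\perp V}(|\langle e,x\rangle|-\eta)_+^2,\qquad\Gamma_V(x)=\chi\big(d_V(x)^2/\alpha^2\big).$$
Here $\chi$ is a fixed smooth non-increasing function, equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/16,\infty)$.

We have $0\le\operatorname{dist}(x,V)-d_V(x)\le\eta\sqrt{\dim}$, $\|\nabla d_V^2\|=2d_V$ and $\|\nabla^2d_V^2\|\le2$. Thus $\Gamma_V$ is supported within distance $\alpha/2$ of $V$, with $\|\nabla\Gamma_V\|\lesssim1/\alpha$ and $\|\nabla^2\Gamma_V\|\lesssim1/\alpha^2$. If $W$ is also spanned by basis vectors, then
$$\operatorname{dist}(x,W)\le\eta\quad\Longrightarrow\quad d_V(x)=d_V(P_Wx).\tag{10}$$

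For functions with locally Lipschitz gradient, Hessian bounds are meant almost everywhere. They imply the corresponding global smoothness and weak convexity bounds.

### A.2 Proof of the descent lemma

Take $\gamma=1/(2\rho)$ and $q=1/2$, and write $p=p_\gamma(x)$. Since $f_\gamma(x^+)\le f(p)+\|x^+-p\|^2/(2\gamma)$, (7) gives
$$\mathbb Ef_\gamma(x^+)\le f_\gamma(x)-\frac{3\gamma}8\|\nabla f_\gamma(x)\|^2+\frac{\gamma\varepsilon}8.$$
Run $\lceil4\Delta/(\gamma\varepsilon)\rceil$ such steps from $0$, and let $x_0$ be the starting point of a uniformly chosen step. Summing gives $\mathbb E\|\nabla f_\gamma(x_0)\|^2\le\varepsilon$.

To pass from $f_\gamma$ to $f$, we halve $\gamma$ repeatedly, in the spirit of Allen-Zhu [2018]. Let $J=\lceil\log_2(2+2\delta/\rho)\rceil$ and $\gamma_j=2^{-j}\gamma$. Obtain $x_{j+1}$ from $x_j$ by (7) with parameters $\gamma_j$ and $q=1/J$.

Put $s_j^2=\mathbb E\|\nabla f_{\gamma_j}(x_j)\|^2$. Apply (8) at $p_{\gamma_j}(x_j)$ and use the Lipschitz bound for $\nabla f_{\gamma_{j+1}}$ to get
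$$s_{j+1}\le\frac{s_j}{1-2^{-j-2}}+\frac2J(s_j+\sqrt\varepsilon).$$
Therefore $s_J\lesssim\sqrt\varepsilon$. This phase costs $\mathcal O(NJ^5)$ rounds.

Finally, let $\lambda=\gamma_J\le1/(4\delta)$ and $h=f-f_1$. Client 1 finds $\hat x$ with $\|\nabla\psi(\hat x)\|^2\le\varepsilon$ for the strongly convex function
$$\psi(w)=f_1(w)+\langle\nabla h(x_J),w\rangle+\|w-x_J\|^2/(2\lambda).$$
The vector $e=\nabla f(\hat x)+(\hat x-x_J)/\lambda$ satisfies $\|e\|\le\sqrt\varepsilon+\delta\|\hat x-x_J\|$. Also $\hat x=p_\lambda(x_J+\lambda e)$, so
$$\|\hat x-x_J\|\le\lambda\|\nabla f_\lambda(x_J)\|+2\lambda\|e\|.$$
Together these give $\|\hat x-x_J\|/\lambda\le2\|\nabla f_\lambda(x_J)\|+4\sqrt\varepsilon$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\lesssim\varepsilon$. □

### A.3 Proof of the distance lemma

Let $\Phi_i=f_i+\|\cdot-x\|^2/(2\gamma)$. Their average $\Phi$ is $1/(2\gamma)$-strongly convex, with minimizer $p=p_\gamma(x)$. Put $D=\|x-p\|$.

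**Weakly convex average.** We use the scheme of Monteiro and Svaiter [2013], applied to similar clients as in Kovalev et al. [2022]. Start with $w_0=v_0=x$ and $Q_0=0$. At step $k$, choose $\mu_k>0$ with $\mu_k^2=\lambda Q_k$, where $Q_k=Q_{k-1}+\mu_k$. Then $Q_k\ge\lambda k^2/4$. With $h=f-f_1$, set
$$y_k=\frac{Q_{k-1}w_{k-1}+\mu_kv_{k-1}}{Q_k},\qquad\psi_k(w)=\Phi_1(w)+\langle\nabla h(y_k),w\rangle+\frac{\|w-y_k\|^2}{2\lambda}.$$

The function $\psi_k$ may be non-convex. However, convexity of $\Phi$ and $\|\nabla h\|\le\zeta$ give
$$\psi_k(y_k)-\inf\psi_k\le\tfrac\lambda2(\|\nabla\Phi(y_k)\|+2\zeta)^2.$$
So gradient descent on client 1, stopped at a uniformly random step, finds $w_k$ with $\mathbb E\|\nabla\psi_k(w_k)\|^2\le\xi^2:=q^4\varepsilon/64$. Set $g_k=\nabla\Phi(w_k)$ and $v_k=v_{k-1}-\mu_kg_k$. One step takes three rounds.

Let $\Psi_k=Q_k(\Phi(w_k)-\Phi(p))+\frac12\|v_k-p\|^2$. Convexity of $\Phi$ gives
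$$\Psi_k-\Psi_{k-1}\le Q_k\langle g_k,w_k-y_k\rangle+\frac{\lambda Q_k}2\|g_k\|^2=\frac{Q_k}{2\lambda}\big(\|\lambda g_k+w_k-y_k\|^2-\|w_k-y_k\|^2\big).$$
Moreover,
$$\lambda g_k+w_k-y_k=\lambda\big(\nabla\psi_k(w_k)+\nabla h(w_k)-\nabla h(y_k)\big).$$
By Assumption 1, the expected increment of $\Psi_k$ is at most $\lambda Q_k(\xi^2+4\zeta^2)$. By Assumption 2, the term $4\zeta^2$ can be dropped if $\lambda\le1/(2\delta)$.

After $m$ steps with $\lambda=8\gamma/(q^2m^2)$, strong convexity yields
$$\mathbb E\|w_m-p\|^2\le q^2D^2+\frac{32\gamma^2}{q^2m}\big(\xi^2+4\zeta^2\,\mathbf 1\{\lambda>1/(2\delta)\}\big).$$
Thus (7) holds once $m\ge\min\{4\sqrt{\gamma\delta}/q,\ 256\zeta^2/(q^4\varepsilon)\}$.

**Weakly convex clients.** Now every $\Phi_i$ is $1/(2\gamma)$-strongly convex. We use progressive hedging [Rockafellar and Wets, 1991], starting from $z_0=x$ and $u_0^i=0$:
$$x_k^i=\arg\min_w\Big\{\Phi_i(w)-\langle u_{k-1}^i,w\rangle+\frac{\|w-z_{k-1}\|^2}{2\lambda}\Big\},\quad z_k=\frac1n\sum_ix_k^i,\quad u_k^i=u_{k-1}^i-\frac{x_k^i-z_k}\lambda.$$
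Let $u_*^i=\nabla\Phi_i(p)=\nabla f_i(p)-\nabla f(p)$. Both $u_k^i$ and $u_*^i$ have mean zero over $i$. Define
$$\Psi_k=\|z_k-p\|^2+\frac{\lambda^2}n\sum_i\|u_k^i-u_*^i\|^2,$$
so that $\Psi_0\le D^2+\lambda^2\bar\zeta^2$. Optimality of $x_k^i$ gives
$$(x_k^i-p)+\lambda(\nabla\Phi_i(x_k^i)-u_*^i)=(z_{k-1}-p)+\lambda(u_{k-1}^i-u_*^i).$$
In particular, $\nabla\Phi_i(x_k^i)-u_k^i$ does not depend on $i$. Square the identity, average over $i$, and use strong convexity on the left to obtain
$$\Psi_k+(\lambda/\gamma)\|z_k-p\|^2\le\Psi_{k-1}.$$
With $\lambda=\gamma/(q^2m)$, the mean $x^+$ of $z_1,\dots,z_m$ therefore satisfies
$$\|x^+-p\|^2\le q^2D^2+\frac{\gamma^2\bar\zeta^2}{q^2m^2}.$$
Thus (7) holds once $m\ge\bar\zeta/(q^2\sqrt\varepsilon)$. □

**Finite $\tau$ and noise.** We have $\|\nabla f_i(0)\|\le\zeta+\sqrt{2L\Delta}$. By induction over the steps, all iterates are bounded in terms of the class parameters alone, and all step counts can be fixed in advance.

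Given the random stopping indices, the algorithm is a finite composition of maps whose Lipschitz constants do not depend on $d$. Replace each exact proximal step by sufficiently many gradient steps. Then replace each gradient by a sufficiently large minibatch. The output changes by an arbitrarily small amount in mean square, uniformly over the class. Since $\nabla f$ is Lipschitz, a finite $\tau$ independent of $d$ suffices.

### A.4 The hard function

Let $\kappa^2=\lceil\log_2(12S)\rceil$. For $a,b\in\mathbb R^S$, define
$$A_k(a,b)=-9k-\min\{a_k,6\}-H_{1,\kappa}\big((b_j-2)_{j\ge k}\big)\quad(1\le k\le S),\qquad A_{S+1}=-9(S+1).$$
The function $\tilde A=\max_kA_k+\|(-a-2)_+\|$ is $1$-weakly convex. Let $A$ be its Moreau envelope with $\gamma=1/2$. Then $A$ is $2$-smooth, $A(0)\le-9$ and $A\ge-9(S+1)$.

**Lemma 5.** *Let $y=(a,b)$ and $g=(g_a,g_b)=\nabla A(y)$.*

1. *$-2\le g\le0$, $\|g_a\|\le2$, $\|g_b\|\le\kappa$ and $\langle g,y\rangle\ge-13S$.*
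2. *If $b_k,a_{k+1},b_{k+1},\dots,b_S$ lie in $[-1,1]$, then $g$ vanishes in these coordinates.*
3. *If $|b_S|\le1$ and $b\ge a-2$, then $\|g\|^2\ge1/6$.*

*Proof.* Let $p=(a',b')=y-g/2$. Since $g\in\partial\tilde A(p)$,
$$-g=v+\sum_k\lambda_k(s_ke_{a_k}+\pi_k),$$
with the following ingredients.

- $\lambda$ is a probability vector on the pieces $A_k$ active at $p$. The piece $S+1$ contributes zero.
- $s_k\in[0,1]$ equals $1$ if $a_k'<6$ and $0$ if $a'_k>6$.
- $\pi_k=\nabla H_{1,\kappa}(w_k)$, where $w_k=(b_j'-2)_{j\ge k}$. It lies in the $b$-coordinates.
- $v\ge0$ is supported on the coordinates with $a_j'\le-2$. Its norm is at most $1$, with equality if some $a'_j<-2$.

This gives the first three bounds of claim 1, and $y\le p\le y+1$. An active piece $k\le S$ satisfies $A_k(p)\ge A_{S+1}$, so
$$\min\{a_k',6\}+H_{1,\kappa}(w_k)\le9S.\tag{11}$$
Now $s_ka'_k\le\min\{a'_k,6\}$, $\langle v,a'\rangle\le0$ and $\langle\pi_k,w_k\rangle=H_{1,\kappa}(w_k)+\|\pi_k\|^2/2$. Hence
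$$-\langle g,y\rangle\le-\langle g,p\rangle\le9S+\kappa^2/2+2S\le13S.$$

In claim 2, the listed coordinates of $p$ lie in $[-1,2]$, so $v$ and all $\pi_j$ vanish there. Also $A_k(p)\ge-9k-6$, whereas $A_j(p)\le-9k-8$ for $j>k$. No later piece is active, which proves the claim.

In claim 3, the piece $S+1$ is inactive by the preceding paragraph. We may assume $a'\ge-2$, since otherwise $\|v\|=1$.

Call an active piece *short* if $\|(w_k)_+\|<1$. Its value lies in $[-9k-6.5,\,-9k+2]$. These intervals are disjoint, so there is at most one short piece. For it, $a_k'\le b_k'+3<6$, so $s_k=1$. Let $\lambda_*$ be its weight, or $0$ if there is none.

For the other active pieces, write $\pi_k=\min\{1,t_k(w_k)_+\}$ as in (9). We have $H_{1,\kappa}(w)\ge\|w_+\|-1/2$, so (11) gives $\|(w_k)_+\|\le12S$. Therefore $t_k\ge1/(12S)$.

Put $k$ in group $0$ if $t_k=1$, and in group $j\in\{1,\dots,\kappa^2\}$ if $2^{-j}\le t_k<2^{1-j}$. Let $\Lambda_j$ be the total weight of group $j$. In group $0$, every $\pi_k$ dominates the vector of the last member, whose norm is at least $1$. In any other group, every $\pi_k$ dominates half the vector of the last member, whose norm is $\kappa$. All these vectors are non-negative, so
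$$\|g\|^2\ge\lambda_*^2+\Lambda_0^2+\frac{\kappa^2}4\sum_{j=1}^{\kappa^2}\Lambda_j^2\ge\frac16.$$
The last step is Cauchy–Schwarz, since the weights sum to $1$. □

We now join $a_k$ to $b_k$ by $N$ links. Block $k$ has coordinates $y_{k,0}=a_k,\ y_{k,1},\dots,y_{k,N}=b_k$. The *height* $\hat y_{k,l}$ is $y_{k,l}$ at the two ends and $\sqrt Ny_{k,l}$ in between. The links are the affine functions
$$\ell_{k,l}(y)=\hat y_{k,l-1}-\hat y_{k,l}-1/N,\qquad1\le l\le N.$$
Order coordinates and links lexicographically, and number the links $\ell_1,\dots,\ell_{SN}$. Define
$$B_j=\frac1{4N}H_{4,4\sqrt N}\big((4N\ell_m)_{m\equiv j\ (\mathrm{mod}\ 2)}\big)\quad(j=0,1),\qquad F=A+B_0+B_1.$$
Let $Y_m$ be the span of the coordinates up to and including the left end of link $m$, and let $Y_{SN+1}$ be the whole space. Put
$$\alpha=\tfrac12N^{-3/2},\qquad G=6\sqrt N,\qquad\Lambda=18N^2,$$
so that $G\asymp\Lambda\alpha$.

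**Lemma 6.**

1. *Each $B_j$ is convex, $8N^2$-smooth and $6N$-Lipschitz. The function $F$ is $2$-weakly convex and $\Lambda$-smooth, with $\|\nabla F\|_\infty\le G$, $F(0)-\inf F\le9S$ and $\langle\nabla F(y),y\rangle\ge-13S$.*
2. *If some coordinate and all later ones lie in $[-\alpha,\alpha]$, then $\nabla F$ vanishes in the later ones.*
3. *If $\operatorname{dist}(y,Y_m)\le\alpha$, then $\nabla F(y)\in Y_{m+1}$, and $\nabla A(y),\nabla B_j(y)\in Y_m$ for $j\not\equiv m$.*
4. *If $|b_S|\le1$, then $\|\nabla F(y)\|\ge1/5$.*

*Proof.* Write $\nabla B_j=\sum_{m\equiv j}\nu_m\nabla\ell_m$, with $\nu$ given by (9). Links of equal parity have disjoint supports, and $\|\nabla\ell_m\|^2\le2N$. Also $B_j$ is minimized at $0$. With Lemma 5(1), this gives claim 1.

A link with both ends in $[-\alpha,\alpha]$ has $\ell_m\le0$, so $\nu_m=0$. With Lemma 5(2), this gives claims 2 and 3.

For claim 4, suppose $e=\nabla F(y)$ has norm below $1/5$. Let $g=\nabla A(y)$, and let $e_k$ be block $k$ of $e$. We have
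$$\nu_{k,1}=e_{k,0}-g_{a_k},\qquad\nu_{k,l+1}-\nu_{k,l}=e_{k,l}/\sqrt N.$$
Hence $\nu_{k,l}\le|g_{a_k}|+\sqrt2\|e_k\|$, which implies $\|\nu\|_\infty<4$ and $\|\nu\|<4\sqrt N$. By (9), $\nu_m=4N(\ell_m)_+$. So the height drops by at most $2/N$ per link, and $b\ge a-2$.

The direction that raises all heights in one block by $1$ has squared norm at most $3$ and leaves every link unchanged. These directions are orthogonal. Since $g\le0$, Lemma 5(3) gives
$$\|e\|^2\ge\|g_a+g_b\|^2/3\ge\|g\|^2/3\ge1/18,$$
a contradiction. □

### A.5 From blocked families to all algorithms

Let $X$ be a Euclidean space containing the $y$-coordinates, and regard $F$ as a function on $X$. Call $\varphi$ *flat near* a subspace $W$ if, for some $\eta>0$, we have $\varphi(x)=\varphi(P_Wx)$ whenever $\operatorname{dist}(x,W)\le\eta$.

A family $\varphi_1,\dots,\varphi_n$ is *$R$-blocked* if there are subspaces
$$X_0=\{0\},\qquad X_{r-1}\subseteq W_{r,i}\subseteq X_r\quad(1\le r\le R)$$
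such that $\varphi_i$ is flat near each $W_{r,i}$ and the coordinate $b_S$ vanishes on $X_R$.

**Lemma 7.** *Let $(\varphi_i)$ be an $R$-blocked family of Lipschitz functions with Lipschitz gradients. Suppose its average $\varphi$ satisfies $\|\nabla\varphi-\nabla F\|\le1/20$ everywhere. For every $\tau$ and all large $d$, every $R$-round algorithm has $\mathbb E\|\nabla f(\hat x)\|^2\ge1/200$ on some $C^\infty$ instance $(f_i)$ with these properties:*

- *The gradient similarity constants, and the weak convexity constant of each convex combination, are at most those of $(\varphi_i)$.*
- *The smoothness constant and the initial gap increase by at most $1$.*
- *If $\varphi_i=0$, then $f_i$ is a convex quadratic.*

*Proof.* We adapt the embedding of Carmon et al. [2020]. First convolve all $\varphi_i$ with the same smooth kernel of sufficiently small support. This preserves flatness, with a smaller $\eta\le1$, and all similarity and curvature bounds. Values and gradients change arbitrarily little.

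Let $U:X\to\mathbb R^d$ be a uniformly random isometry. Let $\pi:\mathbb R^d\to\mathbb R^d$ be a smooth $1$-Lipschitz radial map that is the identity on the ball of radius $D$, with $\|\pi\|\le2D$ and $\|\nabla^2\pi\|\lesssim1/D$. Set
$$f_i(x)=\varphi_i(U^\top\pi(x))+\tfrac\lambda2\|x\|^2,\qquad\lambda=c/S,\qquad D=C\big(1+\max_i\operatorname{Lip}\varphi_i\big)/\lambda.$$
The Hessian term involving $\nabla^2\pi$ has norm at most $\lambda$. The listed properties follow.

Consider an auxiliary run in which client $i$ in round $r$ is answered using $\varphi_i\circ P_{W_{r,i}}$ in place of $\varphi_i$. Each of its queries $x$ is then determined by the seed and the restriction of $U$ to $W_{r,i}$. Conditionally on these, the rest of $U$ is a uniform isometry into $(UW_{r,i})^\perp$. Hence
$$\mathbb E\operatorname{dist}(U^\top\pi(x),W_{r,i})^2\le\frac{4D^2\dim X}{d-\dim X}.$$
The same bound holds for the output, with $X_R$ in place of $W_{r,i}$.

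For large $d$, Markov's inequality and a union bound make all $n\tau R+1$ distances smaller than $\eta$ with probability at least $1/2$. On this event, flatness shows by induction that the auxiliary and true runs coincide. Moreover, $|b_S|\le1$ at $U^\top\pi(\hat x)$.

If $\|\hat x\|\ge D$, the quadratic term gives $\|\nabla f(\hat x)\|\ge1$. Otherwise, Lemma 6 gives
$$\|U\nabla F(U^\top\hat x)+\lambda\hat x\|^2\ge1/25-26S\lambda,$$
so $\|\nabla f(\hat x)\|\ge1/10$. Averaging over $U$ gives a fixed instance with the claimed error. □

### A.6 Proof of the hardness lemma

By Lemma 7, it suffices to construct a blocked family for each row. The bounds on $\delta$ follow from those on $L$.

For rows 1–4, divide the clients into groups $j=0,1$ whose sizes $n_0,n_1$ differ by at most one. We make group $j$ flat near every $Y_m$ with $m\not\equiv j$. Taking $X_r=Y_{2r}$, and $W_{r,i}$ equal to $Y_{2r-1}$ or $Y_{2r}$, then shows that the family is $\lfloor SN/2\rfloor$-blocked. In all four rows the average is exactly $F$.

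**Row 1.** Give group $j$ the function $A+(n/n_j)B_j$. All claims follow from Lemma 6.

**Row 2.** Put $P_m=P_{Y_m}$ and $h_m=\Gamma_{Y_m}\cdot(F\circ P_m-F)$. Give group $j$ the function
$$\varphi_i=F+\sum_{m\not\equiv j}h_m-\frac{n_{1-j}}{n_j}\sum_{m\equiv j}h_m.$$
By Lemma 6(3),
$$\operatorname{dist}(y,Y_m)<\alpha\quad\Longrightarrow\quad F(P_{m'}y)=F(y)\ \text{ for all }m'>m.\tag{12}$$
So the $h_m$ have disjoint supports.

On the support of $h_m$, the gradient of $F$ has at most one non-zero coordinate outside $Y_m$. Therefore $F\circ P_m-F$ has value $\mathcal O(G\alpha)$, gradient $\mathcal O(G)$ and Hessian $\mathcal O(\Lambda)$ there. The product rule gives $\|\nabla h_m\|\lesssim\sqrt N$ and $\|\nabla^2h_m\|\lesssim N^2$.

For flatness, let $m\not\equiv j$ and $\operatorname{dist}(y,Y_m)\le\eta$. Then $F(y)+h_m(y)=F(P_my)$, and all later terms vanish by (12). Each earlier term has the same value at $y$ and $P_my$, by (10) and (12). Hence $\varphi_i(y)=\varphi_i(P_my)$.

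**Row 3.** Choose $s_i\in\{-1,0,1\}$ summing to zero within each group, with at most one zero per group. Then $\bar s=\frac1n\sum_is_i^2\ge2/3$. Add $s_iA/(\beta\bar s)$ to the function $\varphi_i$ of row 2.

Flatness is preserved by Lemma 6(3). The added term has gradient $\mathcal O(\kappa/\beta)$ and Hessian $\mathcal O(1/\beta)$. With weights $w_i=1-\beta s_i$, the weighted average is $F-A=B_0+B_1$, which is convex.

**Row 4.** Apply the construction of row 2 with $N=1$ to $n-1$ clients, multiply their functions by $n/(n-1)$, and set $\varphi_n=0$. All gradients are $\mathcal O(\kappa)$.

**Row 5.** Choose $K\ge2$ with $K\asymp\log2N$ and $\theta:=2^{1-K}\le c/N^2$. Let $R=\lfloor SN/K\rfloor$. Split the first $RK$ coordinates of $F$ into $R$ consecutive *epochs*, and from now on write $y_{r,k}$ for coordinate $k$ of epoch $r$. The coordinate $b_S$ lies in no epoch.

Add private coordinates $z^i_{r,k}$ for each client $i$ and each $k<K$. Let $X_r$ be spanned by all $y$- and $z$-coordinates of the first $r$ epochs. With $t_k=2^{k-K}$, put
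$$W_{r,i}=X_{r-1}\oplus\operatorname{span}\{e_{y_{r,k}}+t_ke_{z^i_{r,k}}:\ 1\le k<K\}.$$
Client $i$ defines its gates in an orthonormal basis adapted to the chain $X_0\subset W_{1,i}\subset X_1\subset W_{2,i}\subset\cdots$.

Fix $r,i$, and write $W=W_{r,i}$ and $P=P_W$. Let $u(x)$ be the norm of the $z_r^i$-part of $Px$. Define $\omega$ by $\omega^{-2}=u^{-2}+\alpha^{-2}$, so that $\omega\le\min\{u,\alpha\}\le\sqrt2\,\omega$. Set
$$\Gamma=\Gamma_{X_{r-1}},\qquad\Gamma'=\chi(d_W^2/\omega^2),\qquad g_{r,i}=\Gamma+(1-\Gamma)\Gamma',$$
with $\Gamma'=0$ where $u=0$. Finally, define
$$E_{r,i}=F\circ P-F,\qquad\varphi_i=F+\sum_rg_{r,i}E_{r,i}.$$

Let $\mathcal C_{r,i}$ be the closed support of $(1-\Gamma)\Gamma'$. On this set, $\operatorname{dist}(x,X_{r-1})\ge\alpha/8$ and $d_W\le\omega/4$. Since $\operatorname{dist}(Px,X_{r-1})\le2u/\theta$ and $\eta$ is small, we get
$$u\ge\theta\alpha/20,\qquad\|x-Px\|\le\omega/3\qquad\text{on }\mathcal C_{r,i}.\tag{13}$$
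In particular, $g_{r,i}$ has a locally Lipschitz gradient and is supported within distance $\alpha/2$ of $W$.

*Step 1: only one epoch is active.* On the tube $\operatorname{dist}(x,W_{r,i})<\alpha$, the coordinate $y_{r,K}$ and all later $y$-coordinates lie in $[-\alpha,\alpha]$. By Lemma 6(2), $\nabla F\in X_r$ there. Hence $E_{r',j}=0$ on the tube for all $r'>r$ and all $j$. Near any point, therefore, the non-zero terms $g_{r,j}E_{r,j}$ all belong to one epoch.

*Step 2: flatness.* Let $\operatorname{dist}(x,W)\le\eta$. If $u>0$ then $\Gamma'=1$, and if $u=0$ then $\Gamma=1$. So $F+g_{r,i}E_{r,i}$ equals $F(Px)$ at $x$. Later terms vanish by Step 1. Earlier gates agree at $x$ and $Px$ by (10), and where one of them is non-zero, Step 1 gives $F(x)=F(Px)$. Thus $\varphi_i(x)=\varphi_i(Px)$, and the family is $R$-blocked.

*Step 3: bounds outside $\mathcal C_{r,i}$.* Here $g_{r,i}=\Gamma$. Within distance $\alpha$ of $X_{r-1}$, the function $F$ depends only on $P_{X_{r-1}}x$ and $y_{r,1}$. Since $\|(I-P)e_{y_{r,1}}\|\le\theta$, applying $P$ changes $y_{r,1}$ by at most $\theta\alpha$. Using
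$$\nabla E_{r,i}(x)=-(I-P)\nabla F(Px)+\nabla F(Px)-\nabla F(x),\tag{14}$$
we obtain $|E_{r,i}|\le\theta G\alpha$ and $\|\nabla E_{r,i}\|\lesssim\theta G$. When epoch $r$ is the active one, it follows that $\|\nabla\varphi_i-\nabla F\|\lesssim\theta\sqrt N$ and
$$\nabla^2\varphi_i=(1-\Gamma)\nabla^2F+\Gamma\,\nabla^2(F\circ P)+\mathcal O(\theta N^2).$$
This Hessian has norm $\mathcal O(N^2)$ and is bounded below by $-\mathcal O(1)I$.

*Step 4: bounds on $\mathcal C_{r,i}$.* Let $v=Px$, and let $v_k$ be its coordinate $y_{r,k}$. Then $v_K=0$ and $u^2=\sum_kt_k^2v_k^2$. By Lemma 6(2), $\nabla F(v)$ vanishes beyond epoch $r$.

For $k\ge2$, setting $v_{k-1},\dots,v_K$ to zero makes $\partial_{r,k}F$ vanish. Smoothness then gives $|\partial_{r,k}F(v)|^2\le\Lambda^2\sum_{j\ge k-1}v_j^2$. As the $t_k$ are geometric,
$$\|(I-P)\nabla F(v)\|^2\le\sum_{k=1}^Kt_k^2|\partial_{r,k}F(v)|^2\lesssim\min\{G^2,\ \theta^2G^2+\Lambda^2u^2\}\lesssim\Lambda^2\omega^2,$$
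where the last step uses (13).

By (13) and (14), $E_{r,i}$ has value $\mathcal O(\Lambda\omega^2)$, gradient $\mathcal O(\Lambda\omega)$ and Hessian $\mathcal O(\Lambda)$. Since $d_W\le\omega\le\min\{u,\alpha\}$, the gate $g_{r,i}$ has gradient $\mathcal O(1/\omega)$ and Hessian $\mathcal O(1/\omega^2)$. Their product therefore has value $\mathcal O(1)$, gradient $\mathcal O(\sqrt N)$ and Hessian $\mathcal O(N^2)$.

*Step 5: only one client is exceptional.* Suppose $x\in\mathcal C_{r,i}\cap\mathcal C_{r,j}$ with $i\ne j$, and let $u_i,u_j>0$ be the two values of $u$. The $z^j_r$-part of $P_{W_{r,i}}x$ is zero, so (13) gives
$$u_j\le\|P_{W_{r,j}}x-P_{W_{r,i}}x\|\le(u_i+u_j)/3.$$
Adding the symmetric inequality gives a contradiction.

Thus at every point all clients except at most one satisfy the bounds of Step 3. Since $n\ge CN^2$ and $\theta\le c/N^2$, the average $\varphi$ satisfies
$$\nabla^2\varphi\succeq-\mathcal O(1+N^2/n)I=-\mathcal O(1)I,\qquad\|\nabla\varphi-\nabla F\|=\mathcal O(\theta\sqrt N+\sqrt N/n)\le\tfrac1{20}.$$
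Also $|\varphi-F|\lesssim1$, so the gap is $\mathcal O(S)$. Finally,
$$\max_i\|\nabla\varphi_i-\nabla\varphi\|\lesssim\sqrt N,\qquad\frac1n\sum_i\|\nabla\varphi_i-\nabla\varphi\|^2\lesssim\theta^2N+\frac Nn\lesssim1.$$
These are the parameters of row 5. □

## B Comments on the scope of the results

The lower bounds allow exact gradients, function values and messages of any size. Like other dimension-free oracle bounds, they need a dimension that grows with $\tau$. The upper bounds send $\mathcal O(1)$ vectors per client and round. We have not optimized their local work, so Theorem 1 does not give the optimal trade-off between $R$, $\tau$ and $\sigma$.

We also do not settle whether the logarithm in (5) is necessary, or determine $R^*$ under (b) when there are few clients and $\zeta\gg\bar\zeta$. Another remaining case lies between (a) and (b), where the clients are weakly convex with a larger constant than their average.
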